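\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calP}{\mathcal P}

\title{A Simple $(2+\varepsilon)$-Approximation for Constrained\\ Correlation Clustering via Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Xu recently obtained a randomized $(2+\varepsilon)$-approximation for constrained correlation clustering. Their proof eliminates must-links by a random reduction, preclusters the instance, and rounds a Sherali--Adams-type relaxation by repeated conditioning. We give a short, self-contained proof with none of these steps. The resulting algorithm is deterministic and runs in time $n^{O(\varepsilon^{-2})}$.

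The cost of a cluster is a quadratic function of its indicator vector. We make this function convex by adding one squared norm, determined by the size of the cluster and $O(\varepsilon^{-2})$ of its vertices. A variance identity shows that the added term is a small fraction of the cost of that cluster. One explicit linear program then yields a nearly optimal fractional solution, and the Repulsion procedure of Cao and Xu rounds it within a factor of two, with no error term.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \emph{constrained correlation clustering} is a tuple $I=(V,E^+,E^-,M,H)$. Each pair of distinct vertices of $V$ is either positive (in $E^+$) or negative (in $E^-$). In addition, the pairs in $M$ are \emph{must-links} and those in $H$ are \emph{cannot-links}. A partition $\calP$ of $V$ into clusters is \emph{feasible} when it separates every cannot-link and no must-link. Its \emph{disagreements} are the positive pairs that it separates and the negative pairs that it does not, and $\cost(\calP)$ is their number. The instance is feasible if it has a feasible partition, and then $\OPT(I)$ denotes the least cost of one.

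The first approximation ratio for the problem was $3$, due to van Zuylen and Williamson~\cite{vzw}. It was lowered to below $16/7$ by Azizeddin et al.~\cite{akv}, and then to $2+\varepsilon$ by Cao and Xu~\cite[Theorem~1.1]{cao-xu}, whose algorithm is randomized and takes time $(n/\varepsilon)^{O(\varepsilon^{-2})}$. Under the Unique Games Conjecture, every constant ratio below two is NP-hard to achieve~\cite{adriaens,akv,cao-xu}. We give a simpler proof of the theorem of Cao and Xu, in the following stronger form.

\begin{restatable}{theorem}{mainresult}\label{thm:main}
Let $0<\varepsilon\le1$. Given a feasible $n$-vertex instance $I$ of constrained correlation clustering, a feasible partition of cost at most $(2+\varepsilon)\OPT(I)$ can be computed deterministically in time $n^{O(\varepsilon^{-2})}$.
\end{restatable}

As in~\cite{cao-xu}, larger values of $\varepsilon$ are covered by the case $\varepsilon=1$. Derandomization was left open in~\cite[Section~8]{cao-xu}. The only outside result we use is that a feasible and bounded linear program (LP) with rational data can be solved exactly in time polynomial in its encoding length~\cite{schrijver}.

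\paragraph{Our techniques.}
Cao and Xu draw random \emph{candidate} sets from an LP solution and split each candidate into feasible clusters by a recursive procedure that they call \emph{Repulsion}. Repulsion is easy to analyze. Most of their proof is needed because the candidates match the pair values of the LP only approximately. They reduce this error by conditioning, and make it small relative to the optimum by preclustering. Their preclustering in turn requires a $3$-approximation, an expansion lemma, an exchange argument, and two reductions that remove must-links.

In our proof this error does not arise. We optimize directly over the inclusion probabilities from which candidates are drawn, and we \emph{define} the pair values from the candidates. Must-links and cannot-links are linear constraints on these probabilities. The price is an objective that is quadratic and not convex.

\paragraph{Convexification.}
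The only nonconvex term of the objective is $-2z^{\mathsf T}Az$, where the columns of $A$ are the indicator vectors of the closed positive neighborhoods. We cancel it with the cross term of a squared norm. For this norm to be small at the indicator vector $\ind_C$ of an optimal cluster, we need estimates of both $\ind_C$ and $A\ind_C/|C|$. The average of a few columns sampled from $C$ estimates both. Moreover, the squared distance between a column and $\ind_C$ is the number of disagreements at the corresponding vertex. The loss is therefore proportional to the cost of $C$, rather than to $|C|^2$, and this is why no preclustering is needed.

\paragraph{Related work.}
Our rounding follows Cao and Xu~\cite[Section~6]{cao-xu}. Repulsion, its use on candidates, its analysis by summing over all centers, and the two inequalities required of the potential are theirs. We prove everything we need, with a polynomial in place of their piecewise potential and without using a metric. Rounding by successive candidates goes back to Kleinberg and Tardos~\cite{kt} and was brought to correlation clustering in~\cite{clln,cluster-lp}. Choosing each step so that it costs no more than the LP budget it releases is also standard; see~\cite{vzw} and~\cite[Remark~3.1]{gs}.

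The new part is Section~\ref{sec:finding}, whose ingredients have the following sources. Enumerating small samples of an unknown solution is the method of Arora et al.~\cite{akk}. The closest version is that of Barman~\cite{barman}, who uses Maurey's sampling argument to guess a matrix--vector product as an average of few columns, and then solves a convex program; his guarantees are additive. Convexifying a $0$--$1$ quadratic program by adding terms that vanish on its solutions is due to Hammer and Rubin~\cite{hr} and Billionnet et al.~\cite{bep}. Our added term is only small at the solution, and need not vanish. Merging all guesses into one LP is the construction of Balas~\cite{balas} for a union of polyhedra.

Without hard constraints, nearly optimal fractional solutions were obtained earlier for the cluster LP, either after preclustering~\cite{cluster-lp,sublinear} or by approximate dual separation~\cite{gs}. The latter work, by Garc\'ia-Soriano and Schohn, also avoids preclustering. It distinguishes three ranges of cluster cost and uses localization, weak regularity, and the ellipsoid method. Identity~\eqref{eq:q-integral} below appears there as Lemma~4.1(e), and is used for clusters of small cost.

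\section{Overview of the algorithm}\label{sec:overview}

This section introduces the fractional solutions that we work with and states the two theorems from which Theorem~\ref{thm:main} follows. The input is assumed to be feasible, with $n=|V|\ge2$.

\subsection{Units and normalization}\label{sec:normalization}

Call the connected components of $(V,M)$ \emph{units}. A \emph{feasible cluster} is a nonempty union of units that contains no cannot-link. A partition is feasible exactly when all its clusters are, and every unit is a feasible cluster.

We make the usual normalization~\cite{vzw,akv}. If a cannot-link joins two units, add all pairs between these units to $H$. Then make every pair inside a unit positive and every pair in $H$ negative. The feasible partitions stay the same, and all their costs fall by the same nonnegative amount. Hence an $\alpha$-approximate solution of the new instance, for $\alpha\ge1$, is one of the old instance as well. From now on, $I$ is normalized.

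\subsection{Fractional clusters and fractional partitions}

Let $N[v]$ consist of $v$ and its positive neighbors. Let $A$ be the symmetric $0$--$1$ matrix whose column $A_v$ is the indicator vector of $N[v]$. We write $z(X)=\sum_{v\in X}z_v$, and $\|\cdot\|$ is the Euclidean norm. For $z\in[0,1]^V$, define
\begin{equation}\label{eq:q}
 q(z)=\sum_{u\in V}z_u\Bigl(\sum_{v\in N[u]}(1-z_v)+\sum_{v\notin N[u]}z_v\Bigr)
     =\sum_{u\in V}|N[u]|\,z_u+z(V)^2-2z^{\mathsf T}Az.
\end{equation}
All terms of the first expression are nonnegative. At the indicator vector of a set $C$,
\begin{equation}\label{eq:q-integral}
 q(\ind_C)=\sum_{u\in C}\bigl|N[u]\mathbin{\triangle}C\bigr|=\sum_{u\in C}\|A_u-\ind_C\|^2 .
\end{equation}
If $C$ is a cluster of a partition $\calP$, the term of $u$ counts the disagreements at $u$. Thus
\begin{equation}\label{eq:q-cost}
 \cost(\calP)=\frac12\sum_{C\in\calP}q(\ind_C).
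\end{equation}

\begin{definition}\label{def:fractional}
A \emph{fractional cluster} is a vector $z\in[0,1]^V$ with
\[
 z_u=z_v\quad(uv\in M),\qquad z_u+z_v\le1\quad(uv\in H).
\]
A \emph{fractional partition} is a finite list of fractional clusters $z^i$, with weights $\lambda_i>0$, such that $\sum_i\lambda_iz^i=\ind_V$. Its \emph{value} is $\frac12\sum_i\lambda_i\,q(z^i)$.
\end{definition}

By~\eqref{eq:q-cost}, a feasible partition, with weight one on each cluster, is a fractional partition whose value is its cost. Our algorithm (Figure~\ref{fig:outline}) finds a fractional partition of small value and then rounds it.

\begin{restatable}{theorem}{findingresult}\label{thm:finding}
For every integer $k\ge1$, a rational fractional partition of value at most $(1+1/k)\OPT(I)$ can be computed deterministically in time $n^{O(k^2)}$.
\end{restatable}

\begin{restatable}{theorem}{roundingresult}\label{thm:rounding}
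Given a rational fractional partition, a feasible partition of cost at most twice its value can be computed deterministically in polynomial time.
\end{restatable}

\begin{figure}[ht]
\centering
\begin{minipage}{.85\linewidth}
\hrule\medskip
\small
\begin{tabbing}
AAA\=Aaa\=\kill
1.\> normalize the instance and set $k=\lceil2/\varepsilon\rceil$;\\
2.\> obtain a fractional partition from an optimal solution of LP~\eqref{eq:lp};\\
3.\> $S\leftarrow V$;\\
4.\> \textbf{while} $S\ne\varnothing$ \textbf{do}\\
4.1.\>\> choose a nonempty union of units $D\subseteq S$ by Lemma~\ref{lem:candidate};\\
4.2.\>\> split $D$ into feasible clusters by Lemma~\ref{lem:repulsion} and output them;\\
4.3.\>\> $S\leftarrow S\setminus D$.
\end{tabbing}
\hrule
\end{minipage}
\caption{The algorithm of Theorem~\ref{thm:main}.}
\label{fig:outline}
\end{figure}

\paragraph{Organization.}
Theorem~\ref{thm:finding} is proved in Section~\ref{sec:finding}, and Theorems~\ref{thm:rounding} and~\ref{thm:main} in Section~\ref{sec:rounding}. Section~\ref{sec:remarks} relates fractional partitions to the cluster LP.

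\section{Convexification and the LP}\label{sec:finding}

We first bound $q$ from above by $n^{O(k^2)}$ convex functions, such that at every nonempty set one of them is nearly tight. We then optimize over all these functions in a single LP.

\subsection{Adding a square}

Put $r=(k+1)^2$. A \emph{guess} is a tuple $\tau=(s,t_1,\ldots,t_r)$ with $s\in\{1,\ldots,n\}$ and $t_1,\ldots,t_r\in V$, repetitions being allowed. It stands for the size of a cluster and a sample of its vertices. Define
\[
 p_\tau=\frac1r\sum_{j=1}^rA_{t_j},\qquad
 f_\tau(z)=q(z)+\frac sk\,\Bigl\|z+\frac ksAz-(k+1)p_\tau\Bigr\|^2\ \ge\ q(z).
\]

\begin{lemma}[Convexification]\label{lem:convex}
The functions $f_\tau$ have the following properties.
\begin{enumerate}[(i)]
\item For every guess $\tau$ there is an affine function $\ell_\tau$ with
\[
 f_\tau(z)=\ell_\tau(z)+z(V)^2+\frac sk\sum_{v\in V}z_v^2+\frac ks\sum_{v\in V}z(N[v])^2 .
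\]
\item For every nonempty $C\subseteq V$ there is a guess $\tau$ with $t_1,\ldots,t_r\in C$ and
\[
 f_\tau(\ind_C)\le(1+1/k)\,q(\ind_C).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The terms of degree two in $f_\tau-q$ are $\frac sk\|z\|^2+2z^{\mathsf T}Az+\frac ks\|Az\|^2$. The middle one cancels the last term of~\eqref{eq:q}, and $(Az)_v=z(N[v])$.

(ii) Let $z=\ind_C$ and $s=|C|$, and draw $t_1,\ldots,t_r$ from $C$ uniformly and independently. Each $A_{t_j}$ has mean $\mu=Az/s$. Hence $p_\tau-\mu$ has mean zero, and $\E\|p_\tau-\mu\|^2=\frac1r\E\|A_{t_1}-\mu\|^2$. The vector inside the norm in $f_\tau$ equals $(z-\mu)-(k+1)(p_\tau-\mu)$. Since $r=(k+1)^2$, its expected squared norm is
\[
 \|z-\mu\|^2+\E\|A_{t_1}-\mu\|^2=\E\|A_{t_1}-z\|^2=\frac{q(z)}s,
\]
where the last equality is~\eqref{eq:q-integral}. Thus $\E f_\tau(z)=(1+1/k)\,q(z)$, and some outcome is at most the mean.
\end{proof}

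\subsection{One LP for all guesses}

By Lemma~\ref{lem:convex}(i), we can write
\[
 f_\tau(z)=a_\tau+b_\tau^{\mathsf T}z+\sum_{j=1}^{2n+1}c_{\tau j}\,z(X_j)^2,\qquad c_{\tau j}>0,
\]
where $X_1,\ldots,X_{2n+1}$ lists $V$, the singletons, and the sets $N[v]$. To obtain a linear program, we replace each square by its chords between consecutive integers. The identity
\[
 (2d+1)\xi-d(d+1)=\xi^2-(\xi-d)(\xi-d-1)
\]
shows that, for $0\le\xi\le n$,
\begin{equation}\label{eq:chords}
 \max_{d\in\{0,\ldots,n-1\}}\bigl[(2d+1)\xi-d(d+1)\bigr]\ge\xi^2,\quad\text{with equality if $\xi$ is an integer.}
\end{equation}

For each guess $\tau$, the LP has variables $\lambda_\tau\in\mathbb R$, $y^\tau\in\mathbb R^V$, and $\sigma_{\tau j}\in\mathbb R$. They describe a fractional cluster $z$ of weight $\lambda_\tau$, with $y^\tau$ standing for $\lambda_\tau z$ and $\sigma_{\tau j}$ for $\lambda_\tau z(X_j)^2$.
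\begin{equation}\label{eq:lp}
\begin{aligned}
 \min\quad&\frac12\sum_\tau\Bigl(a_\tau\lambda_\tau+b_\tau^{\mathsf T}y^\tau+\sum_jc_{\tau j}\sigma_{\tau j}\Bigr)\\
 \text{subject to}\quad
 &\textstyle\sum_\tau y^\tau=\ind_V,\\
 &0\le y^\tau_v\le\lambda_\tau&&(\text{all }\tau,\ v\in V),\\
 &y^\tau_u=y^\tau_v&&(\text{all }\tau,\ uv\in M),\\
 &y^\tau_u+y^\tau_v\le\lambda_\tau&&(\text{all }\tau,\ uv\in H),\\
 &\sigma_{\tau j}\ge(2d+1)\,y^\tau(X_j)-d(d+1)\lambda_\tau&&(\text{all }\tau,j,\ d=0,\ldots,n-1).
\end{aligned}
\end{equation}

\findingresult*
\begin{proof}
For each cluster $C$ of an optimal feasible partition, take the guess $\tau$ of Lemma~\ref{lem:convex}(ii) and set $\lambda_\tau=1$, $y^\tau=\ind_C$, and $\sigma_{\tau j}=|C\cap X_j|^2$. Different clusters get different guesses, because $t_1\in C$. Set all other variables to zero. This solution is feasible, the last constraint holding by the equality case of~\eqref{eq:chords}. Cluster $C$ contributes $\frac12f_\tau(\ind_C)$ to the objective, which is therefore at most $(1+1/k)\OPT(I)$ by~\eqref{eq:q-cost}.

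Conversely, take any feasible solution. If $\lambda_\tau=0$, then $y^\tau=0$ and $\sigma_{\tau j}\ge0$, so $\tau$ contributes a nonnegative amount to the objective. If $\lambda_\tau>0$, then $z^\tau=y^\tau/\lambda_\tau$ is a fractional cluster, and $\sigma_{\tau j}\ge\lambda_\tau z^\tau(X_j)^2$ by~\eqref{eq:chords}. In this case $\tau$ contributes at least
\[
 \tfrac12\lambda_\tau f_\tau(z^\tau)\ge\tfrac12\lambda_\tau q(z^\tau)\ge0 .
\]
So the LP is bounded, and the vectors $z^\tau$ with $\lambda_\tau>0$ form a fractional partition whose value is at most the objective.

It remains to solve the LP. Each of the $n^{r+1}$ guesses has $O(n)$ variables and $O(n^2)$ constraints, and the coefficients are rationals of $O(\log(nk))$ bits. An optimal solution is thus found in time $n^{O(k^2)}$.
\end{proof}

\section{Repulsion and the cost of rounding}\label{sec:rounding}

Fix a fractional partition $(\lambda_i,z^i)$. Each $z^i$ is constant on every unit. Let the \emph{candidate} $C_i$ be the random union of units that includes each unit independently, with this constant as its probability. Then $\sum_i\lambda_i\Prob[v\in C_i]=1$ for every vertex $v$. For distinct $u,v$, define $x_{uv}\in[0,1]$ by the first of the following equations; the second is a consequence:
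\begin{equation}\label{eq:x}
 \sum_i\lambda_i\Prob[u,v\in C_i]=1-x_{uv},\qquad
 \sum_i\lambda_i\Prob\bigl[\,|C_i\cap\{u,v\}|=1\,\bigr]=2x_{uv}.
\end{equation}
For $S\subseteq V$, let $E^+(S)$ and $E^-(S)$ be the positive and negative pairs inside $S$, and put
\[
 L(S)=\sum_{uv\in E^+(S)}x_{uv}+\sum_{uv\in E^-(S)}(1-x_{uv}),\qquad
 \Phi(S)=\sum_{uv\in E^+(S)}8x_{uv}^3+|E^-(S)|.
\]
We will spend at most $2L(S)$ on a set $S$ of unclustered vertices, and at most the \emph{potential} $\Phi(D)$ on a set $D$ handed to Repulsion. For disjoint sets $X,Y$, let $e^+(X,Y)$ be the number of positive pairs between them.

\begin{lemma}\label{lem:x}
The numbers $x_{uv}$ have the following properties.
\begin{enumerate}[(i)]
\item $L(V)$ is at most the value of the fractional partition.
\item If $u,v,w$ are distinct, $uw\in H$, and $uv,vw\notin H$, then $x_{uv}+x_{vw}\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
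If $u$ and $v$ lie in different units, independence gives $x_{uv}=1-\sum_i\lambda_iz^i_uz^i_v$.

(i) Expand the value $\frac12\sum_i\lambda_iq(z^i)$ using the first expression in~\eqref{eq:q}. A pair $uv$ between different units contributes $\frac12\sum_i\lambda_i(z^i_u+z^i_v-2z^i_uz^i_v)=x_{uv}$ if it is positive, and $\sum_i\lambda_iz^i_uz^i_v=1-x_{uv}$ if it is negative. All other contributions are nonnegative. A pair inside a unit is positive and has $x_{uv}=0$, so it adds nothing to $L(V)$.

(ii) By normalization, $u,v,w$ lie in three different units. Since $z^i_u+z^i_w\le1$,
\[
 x_{uv}+x_{vw}=2-\sum_i\lambda_iz^i_v(z^i_u+z^i_w)\ge2-\sum_i\lambda_iz^i_v=1.\qedhere
\]
\end{proof}

\subsection{Splitting a set by Repulsion}

A candidate may contain cannot-links. Repulsion chooses a center, splits off the vertices that have a cannot-link to it, and recurses on both sides. The next lemma and its proof are adapted from~\cite[Lemma~6.1]{cao-xu}.

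\begin{lemma}[Repulsion]\label{lem:repulsion}
Every nonempty union of units $D$ can be partitioned in polynomial time into feasible clusters, with at most $\Phi(D)$ disagreements inside $D$.
\end{lemma}

\begin{proof}
We use induction on $|D|$. If $D$ contains no cannot-link, it is a feasible cluster, with $|E^-(D)|\le\Phi(D)$ disagreements. Otherwise, for $w\in D$ let $R_w=\{u\in D:uw\in H\}$. This is a union of units that does not contain $w$. Put $h_{uv}=1-8x_{uv}^3$ for positive pairs and $h_{uv}=-1$ for negative pairs, and let
\[
 \Delta_w=e^+(R_w,D\setminus R_w)+\Phi(R_w)+\Phi(D\setminus R_w)-\Phi(D)
 =\sum_{u\in R_w}\ \sum_{v\in D\setminus R_w}h_{uv}.
\]

We claim that $\sum_{w\in D}\Delta_w<0$. This sum has one term $h_{uv}$ for each triple $(w,u,v)\in D^3$ with $u\in R_w$ and $v\notin R_w$. The terms with $uv\in H$ equal $-1$. They include all terms with $v=w$, so there is at least one. The remaining triples are exactly those of distinct vertices with $uw\in H$ and $uv,vw\notin H$. Exchanging $u$ and $w$ groups them in twos, and each group contributes $h_{uv}+h_{vw}$. If $uv$ or $vw$ is negative, this is at most $-1+1=0$. If both are positive, convexity of the cube and Lemma~\ref{lem:x}(ii) give
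\[
 h_{uv}+h_{vw}=2-8(x_{uv}^3+x_{vw}^3)\le2-2(x_{uv}+x_{vw})^3\le0 .
\]
This proves the claim.

Choose $w$ with $\Delta_w<0$. Then $R_w\ne\varnothing$, and we may apply induction to $R_w$ and $D\setminus R_w$. The two partitions together have at most $\Phi(D)+\Delta_w$ disagreements inside $D$. The recursion makes fewer than $|D|$ splits, each found by trying every center.
\end{proof}

\subsection{Choosing the next set}

The next lemma finds a set $D$ whose removal releases enough of the budget $2L$ to pay both for its boundary and for Repulsion inside it.

\begin{lemma}\label{lem:candidate}
Given a nonempty union of units $S$, one can find in polynomial time a nonempty union of units $D\subseteq S$ with
\[
 e^+(D,S\setminus D)+\Phi(D)+2L(S\setminus D)\le2L(S).
\]
\end{lemma}

\begin{proof}
For $D\subseteq S$, let $\Gamma(D)$ be the left side minus the right side. It is a sum over the pairs $uv$ inside $S$, with the following terms, where $x=x_{uv}$.
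\begin{center}
\begin{tabular}{lccc}
\toprule
Endpoints in $D$ & none & one & both\\
\midrule
positive pair & $0$ & $1-2x$ & $8x^3-2x$\\
negative pair & $0$ & $2x-2$ & $2x-1$\\
\bottomrule
\end{tabular}
\end{center}
By~\eqref{eq:x}, the contribution of a pair to $\sum_i\lambda_i\,\E\,\Gamma(C_i\cap S)$ is
\begin{align*}
 2x(1-2x)+(1-x)(8x^3-2x)&=-2x^2(1-2x)^2&&\text{if it is positive},\\
 2x(2x-2)+(1-x)(2x-1)&=-(1-x)(1+2x)&&\text{if it is negative}.
\end{align*}
Hence $\sum_i\lambda_i\,\E\,\Gamma(C_i\cap S)\le0$. A vector $z^i$ that vanishes on $S$ contributes zero, and not all of them vanish on $S$. So some $z^i$ is nonzero on $S$ and has $\E\,\Gamma(C_i\cap S)\le0$.

We finish by the method of conditional expectations. Given a vector $\pi$ of probabilities, one for each unit in $S$, let $g(\pi)$ be the expectation of $\Gamma(D)$ when $D$ includes the units independently with these probabilities. The function $g$ is affine in each coordinate, has $g(0)=0$, and can be evaluated pair by pair from the table. Trying every $z^i$, we find $\pi\ne0$ with $g(\pi)\le0$. Now go through the fractional coordinates of $\pi$. Set the current one to $1$ if this keeps $g\le0$. Otherwise set it to $0$; this makes $g$ strictly negative, so $\pi$ is still nonzero. At the end, $\pi$ describes a nonempty set $D$ with $\Gamma(D)\le0$.
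\end{proof}

\roundingresult*
\begin{proof}
Run Steps~3 and~4 of Figure~\ref{fig:outline}. The set $S$ remains a union of units and shrinks in every iteration, and only feasible clusters are output. An iteration decides the pairs inside $S$ that meet $D$. By Lemmas~\ref{lem:repulsion} and~\ref{lem:candidate}, the number of disagreements among them is at most
\[
 e^+(D,S\setminus D)+\Phi(D)\le2L(S)-2L(S\setminus D).
\]
These bounds telescope to $2L(V)$, which is at most twice the value by Lemma~\ref{lem:x}(i). The numbers $x_{uv}$ are computed from the formulas in the proof of that lemma, and each of the at most $n$ iterations takes polynomial time.
\end{proof}

\subsection{Proof of the main theorem}

\mainresult*
\begin{proof}
By Section~\ref{sec:normalization}, we may assume that $I$ is normalized. Apply Theorem~\ref{thm:finding} with $k=\lceil2/\varepsilon\rceil\le3/\varepsilon$, and round its output by Theorem~\ref{thm:rounding}. This takes time $n^{O(\varepsilon^{-2})}$ and gives a feasible partition of cost at most $2(1+1/k)\OPT(I)\le(2+\varepsilon)\OPT(I)$.
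\end{proof}

\section{Concluding remarks}\label{sec:remarks}

The only source of $\varepsilon$ is the square added in Lemma~\ref{lem:convex}. By Theorem~\ref{thm:rounding}, a polynomial-time algorithm for finding a fractional partition of value at most $\OPT(I)$ would give the ratio two exactly. We do not know whether that ratio is attainable.

\paragraph{The cluster LP.}
The cluster LP of Cao et al.~\cite{cluster-lp} asks for nonnegative weights on nonempty vertex sets such that every vertex is covered with total weight one. Giving a set $C$ the weight $\sum_i\lambda_i\Prob[C_i=C]$ yields such a solution, and its objective is $L(V)$. For $M=H=\varnothing$, Theorem~\ref{thm:finding} and Lemma~\ref{lem:x}(i) therefore give a short proof that a solution of cost at most $(1+\varepsilon)\OPT(I)$ can be found in polynomial time. The solution is represented as a mixture of product distributions rather than as a list of sets, and the method is slower than those of~\cite{sublinear,gs}. When there are cannot-links, the candidates need not be feasible clusters. Our LP thus does not solve the constrained cluster LP, and there is no conflict with the hardness of doing so~\cite{akv,cao-xu}.

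\end{document}
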